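# Realizing Taxonomies as Expansion Graphs of Entity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expansion graph of Amendola et al. arranges the tuples of a knowledge base in a taxonomy, according to what they share with a given set of tuples. When predicates have bounded arity, and entailed facts and summaries are computable in polynomial time, the order underlying this graph is in NEXP. We ask which taxonomies arise, and show that this upper bound is the only restriction. A family of preorders with a least element can be compiled in polynomial time into exactly the corresponding expansion graphs, using a suitable summary selector, if and only if it is in NEXP. For preorders of polynomial size and boundedly many input tuples of fixed arity, the same holds with NP. As a consequence, deciding a single arc is $\mathsf{P}^{\mathsf{NEXP}}$-complete, and hence as hard as any NP question about the shape of the fully built graph. We also settle the open unary case of the precedence task.

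**Keywords:** Expansion graphs, Knowledge bases, Homomorphism order, Closure operators, Computational complexity.

## 1. Introduction

### 1.1. Context

Amendola, Manna and Ricioppo [AMR24] describe what the tuples of a set $\mathbf U$, called a *unit*, have in common by a most specific conjunctive formula. The tuples that satisfy this formula form the *essential expansion* $\mathit{ess}(\mathbf U)$. A tuple $\tau$ is at least as close to $\mathbf U$ as a tuple $\tau'$ if $\tau\in\mathit{ess}(\mathbf U\cup\{\tau'\})$. The Hasse diagram of this preorder is the *expansion graph* of $\mathbf U$.

The graph can be exponentially large, so Amendola, Cofone, Manna and Ricioppo [ACMR25] propose to explore it locally. Their tasks SIM, PREC and INC ask whether two tuples are equivalent, strictly ordered or incomparable. They classify these tasks under three assumptions. The *broad* one bounds the arity of predicates and requires polynomial-time entailment and summaries. The *medium* one also bounds $|\mathbf U|$. The *handy* one also requires very small summaries.

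### 1.2. Working Example

Take a directed graph whose arcs are labeled by propositional formulas, and call an arc open if its label is satisfiable. Put $x\le y$ if a path of open arcs leads from $y$ to $x$, and add a least element. Can one build, in polynomial time, a knowledge base and a unit whose expansion graph is this taxonomy?

If the open arcs were known, it would suffice to give each $x$ one attribute for every $z\ge x$. But the construction has no time to solve the formulas. Nor can it treat the arcs separately. Comparisons between tuples are witnessed by homomorphisms, and homomorphisms compose. Witnesses for two consecutive arcs must therefore combine, by plain composition of functions, into a witness for the path. This must work for walks of any length without creating a false comparison. We show that it can be done with a unit of two entities.

### 1.3. Motivation

The known lower bounds control the relative position of two tuples. They leave open whether expansion graphs have some global structure that a navigation algorithm could exploit.

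Moreover, the three tasks concern paths. A user who moves one step at a time needs to know whether one node is an *immediate* generalization of another. We call this task ARC. It depends on all the tuples that might lie in between, so a lower bound for it has to control those tuples too.

### 1.4. Contribution

1. Under the broad assumption, the families of expansion graphs constructible in polynomial time are exactly the NEXP families of preorders with a least element. For families of polynomial size and units of any fixed arity, the broad, medium and handy assumptions give exactly NEXP, NP and P (Theorem 7.1).
2. The construction handles the addition of several tuples at once. It represents every closure operator that can be certified in exponential time by the map $Y\mapsto\mathit{ess}(\mathbf U\cup Y)$ (Theorem 6.4).
3. ARC is $\mathsf P^{\mathsf{NEXP}}$-complete in the broad case and $\Pi_2^p$-complete in the medium case. We also classify it for every fixed arity (Theorem 7.3). In the broad case, questions about the height, the width or the distances of the whole graph reduce to one arc test (Corollary 7.4).
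4. For unary units, PREC is DEXP-complete in the broad case and DP-complete in the medium case (Corollary 7.5). This was left open in [ACMR25, Section 8].

Exact realization in item 1 uses a tailored summary selector. Item 2 and all lower bounds hold with an empty ontology and with the whole dataset as every summary. Our predicates have arity at most three, and their number grows with the input.

## 2. Preliminaries

### 2.1. Relational Structures

A *dataset* is a finite set of atoms over constants. We tacitly include the atom $\top(c)$ for each of its constants $c$. A *homomorphism* between datasets is a map on constants that preserves atoms; it need not fix any constant. The *direct product* of datasets has the Cartesian product of their domains as its domain, and it contains an atom if that atom holds in every coordinate. We write $[n]=\{1,\dots,n\}$, and $\tau[i]$ for the $i$-th entry of a tuple or string.

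### 2.2. Computational Complexity

The classes DP and DEXP consist of the differences of two languages in NP and in NEXP, respectively. The class $\mathsf P^{\mathcal C[\log]}$ allows logarithmically many queries to an oracle in $\mathcal C$. Hardness refers to polynomial-time many-one reductions. We use the Cook–Levin theorem in its standard succinct form [PY86; Pap94, Chapter 20].

**Fact 2.1.** *Let $1^n$ be computable from $w$ in polynomial time. Consider a nondeterministic machine running in time $2^{\mathrm{poly}(|w|)}$ on inputs $(w,v,\chi)$, where $v\in\{0,1\}^n$ and $\chi$ is a bit vector indexed by $\{0,1\}^n$. There are 3-CNF formulas $\Phi_{w,v}$, with distinct designated variables $e_u$ for $u\in\{0,1\}^n$, such that:*

- *the machine accepts $(w,v,\chi)$ if and only if the assignment $e_u:=\chi[u]$ extends to a satisfying assignment of $\Phi_{w,v}$;*
- *variables and clauses have indices of polynomial length, and both the clause with a given index and the index of $e_u$ are computable in time polynomial in $|w|$.*

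*If $2^n$ and the running time are polynomial in $|w|$, then all of $\Phi_{w,v}$ is computable in polynomial time.*

## 3. Framework Overview

The notions of this section come from [AMR24, ACMR25], apart from the terminology introduced for Lemma 3.1.

### 3.1. Essential Expansions and Expansion Graphs

A *selective knowledge base* $\mathcal S=(K,\varsigma)$ consists of a dataset with an ontology, together with a *summary selector* $\varsigma$. The selector is an algorithm that, given $K$ and a tuple $\tau$, returns a dataset $\varsigma(\tau)$ of entailed atoms whose domain includes the constants of $\tau$. We call $\mathcal S$ *plain* if the ontology is empty and every summary is the whole dataset.

A *unit* is a finite nonempty set of tuples of the same arity. We write $\mathbf T$ for the set of all tuples of that arity over the domain of $K$.

A conjunctive formula, possibly with constants, is *nearly connected* if each of its atoms is connected to a free variable. A tuple $\tau$ is an *instance* of the formula if it is an answer to it over $\varsigma(\tau)$. A nearly connected formula *explains* $\mathbf U$ if all tuples of $\mathbf U$ are instances of it. A most specific explanation always exists, and $\mathit{ess}(\mathbf U)$ is its set of instances. Equivalently, $\mathit{ess}(\mathbf U)$ consists of the tuples that are instances of every explanation of $\mathbf U$.

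For $\tau,\tau'\in\mathbf T$, put
$$\tau\preceq\tau'\iff\tau\in\mathit{ess}(\mathbf U\cup\{\tau'\}).$$
This is a preorder. We write $\sim$ for its equivalence and $\prec$ for its strict part. By [ACMR25, Sections 3.4 and 4.2], the nodes of the expansion graph correspond to the classes of $\sim$, and its arcs correspond to covering pairs. Its unique source is the class $\mathit{ess}(\mathbf U)$. We identify the graph with this Hasse diagram and disregard the formulas labeling its nodes. The task PREC asks whether $\tau\prec\tau'$.

### 3.2. Computational Assumptions

- In the *broad* case, predicates have bounded arity, and entailed atoms and summaries are computable in polynomial time.
- In the *medium* case, $|\mathbf U|$ is bounded as well.
- In the *handy* case, each summary moreover has $O((\log N)^{1/(m+1)})$ constants, where $N$ is the size of the domain and $m=|\mathbf U|+1$.

Deciding $\tau\preceq\tau'$ is in NEXP, NP and P, respectively [ACMR25, Sections 6.4 and 7].

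### 3.3. A Product Criterion

The *view* of $\tau$ is the union of the connected components of $\varsigma(\tau)$ that contain a constant of $\tau$. The $i$-th *column* of a unit $\{\tau_1,\dots,\tau_m\}$ is $(\tau_1[i],\dots,\tau_m[i])$. A unit is *generic* if its columns are pairwise distinct and two of its tuples have views with disjoint domains. Adding tuples preserves genericity.

Let $\Pi(\mathbf U)$ be the direct product of the views of the tuples of $\mathbf U$, restricted to the components that contain a column. For generic units, the classical product criterion applies without special treatment of constants.

**Lemma 3.1.** *Let $\mathbf U$ be generic. Then $\tau\in\mathit{ess}(\mathbf U)$ if and only if some homomorphism from $\Pi(\mathbf U)$ to $\varsigma(\tau)$ sends the $i$-th column to $\tau[i]$ for every $i$.*

*Proof.* Read $\Pi(\mathbf U)$ as a constant-free formula whose free variables are the columns. It is nearly connected, and the projections show that it explains $\mathbf U$. This gives the forward implication.

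Conversely, let $\varphi$ explain $\mathbf U$. By near-connectedness, the match of $\varphi$ at each $\tau_j$ lies in the view of $\tau_j$. Two views are disjoint, so $\varphi$ has no constants. The matches combine into a homomorphism from $\varphi$ to $\Pi(\mathbf U)$ that sends free variables to columns. Composing it with the given homomorphism shows that $\tau$ is an instance of $\varphi$. ∎

## 4. Taxonomies, Closure Operators and Arcs

Families are indexed by strings $w$. Their ground sets are $X_w=\{0,1\}^{n}$, where $n=n(w)\ge1$ and $1^n$ is computable from $w$ in polynomial time. A family is *small* if $n=O(\log|w|)$. We omit $w$ when it is fixed.

**Definition 4.1.** A *taxonomy family* assigns to each $w$ a preorder $\le_w$ on $X_w$ in which $0^n$ is a least element. It is *in* a complexity class if $\{(w,x,y):x\le_w y\}$ belongs to that class.

A *realization* of the family consists of one selector, a polynomial-time map $w\mapsto(K_w,\mathbf U_w)$, and maps $f_w:X_w\to\mathbf T$ and $g_w:\mathbf T\to X_w$. The last two must be computable in polynomial time given $w$, and must satisfy
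$$x\le_w y\iff f_w(x)\preceq f_w(y),\qquad f_w(g_w(\tau))\sim\tau$$
for all $x,y\in X_w$ and $\tau\in\mathbf T$.

In a realization, the entire expansion graph is isomorphic to the Hasse diagram of $\le_w$. Every polynomial-time constructible family of inputs realizes some taxonomy family: number the tuples, letting $0^n$ and all unused strings name a tuple of the unit. If the arity is fixed, this family is small.

A *closure operator* is an extensive, monotone and idempotent map on the subsets of a set.

**Definition 4.2.** A family of closure operators $\mathit{cl}_w$ on $X_w$ is *NEXP-certifiable* if a nondeterministic machine decides $x\in\mathit{cl}_w(Y)$ in time $2^{\mathrm{poly}(|w|)}$, given $w$, $x$ and the characteristic vector of $Y$. It is *NP-certifiable* if it is small and polynomial time suffices.

A taxonomy family in NEXP gives the NEXP-certifiable operators
$$\mathit{cl}_w(Y)=\{x: x\le_w y\text{ for some }y\in Y\cup\{0^n\}\}.\tag{1}$$
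For a small family in NP, these operators are NP-certifiable.

**Definition 4.3.** Given $\mathcal S$, $\mathbf U$ and distinct tuples $\tau,\tau'\in\mathbf T\setminus\mathbf U$, the task ARC asks whether $\tau\prec\tau'$ and no $\tau''\in\mathbf T$ satisfies $\tau\prec\tau''\prec\tau'$.

## 5. Overview of the Results

### 5.1. Organization of the Results

The first two rows of the table are Theorem 7.1, and the last two are Theorem 7.3. We make no claim about the entries marked by a dash.

| | Broad | Medium | Handy |
|---|---|---|---|
| Realizable families | NEXP | – | – |
| Realizable small families, fixed arity | NEXP | NP | P |
| ARC | $\mathsf P^{\mathsf{NEXP}}$-complete | $\Pi_2^p$-complete | – |
| ARC, fixed arity | $\mathsf P^{\mathsf{NEXP}[\log]}$-complete | $\mathsf P^{\mathsf{NP}[\log]}$-complete | in P |

### 5.2. Techniques

The main step is to store certificates in a form that survives composition. We use a *ledger* with one page for each element $v\in X$. A page is either blank or certifies that $v$ follows from certain premises. A homomorphism may fill blank entries, and the homomorphisms we construct never overwrite an entry. Repeated visits to $v$ therefore need no extra space.

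Pages alone would admit circular justifications. The ledger therefore also records, for each pair of elements, which one came first. These records merge by the same rule as the pages: keep the first entry that is not blank. The rule acts on each entry separately, yet it preserves acyclicity. This lets a homomorphism, which treats each element separately, carry out the merge.

### 5.3. Positioning within the Literature

The closest lower bounds are those of Willard [Wil10] and ten Cate and Dalmau [tCD15] for homomorphisms from products, and their adaptations in [ACMR25]. They encode one or two computations in one or two comparisons. Theorem 6.4 prescribes the essential expansion of $\mathbf U\cup Y$ simultaneously for all subsets $Y$ of an exponentially large set. In Section 6.2 we borrow from [Wil10, tCD15] the idea of writing a large relation as a short union of product relations.

The homomorphism order contains every countable partial order; see [HN04], and [FHL26] for constrained variants. Those embeddings consult the order being embedded. Ours has only a nondeterministic machine for the order and no time to run it.

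Translating each element separately is the idea behind kernel reductions and component-wise reductions [FG11, BCFFM11, IMNN14]. Finkelstein and Hescott [FH16] give sufficient conditions for complete equivalence relations under kernel reductions. Our realizations are of this kind, but they also receive the index $w$ and must reach every node.

The merging rule is the product of faces of a hyperplane arrangement. Its order part is the face semigroup of the braid arrangement [BHR99, Bro00]. Proposition 7.2 uses the census method of Hemachandra [Hem89].

## 6. Realizing Closure Operators by Essential Expansions

### 6.1. Networks and the Ledger

Let $\Sigma=\{0,1,\square\}$, where $\square$ is called *blank*. A *network* consists of a finite set of *registers*, $n$ distinct registers $\pi_1,\dots,\pi_n$ called *ports*, and a set of *constraints*. A constraint is a triple $(p_1,p_2,p_3)$ of registers together with a nonempty relation $R\subseteq\Sigma^3$. To constrain fewer than three registers, we repeat the last one and leave the extra coordinates of $R$ unrestricted.

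**Definition 6.1.** Let $Y\subseteq X$ and $x\in\Sigma^n$. A *transition from $Y$ to $x$* assigns a map $h_p:\Sigma^Y\to\Sigma$ to each register $p$, so that:

1. for every constraint $((p_1,p_2,p_3),R)$ and all $a_1,a_2,a_3\in\Sigma^Y$, if $(a_1(y),a_2(y),a_3(y))\in R$ for all $y\in Y$, then $(h_{p_1}(a_1),h_{p_2}(a_2),h_{p_3}(a_3))\in R$;
2. $h_{\pi_i}\big((y[i])_{y\in Y}\big)=x[i]$ for every $i\in[n]$.

In algebraic terms, a transition is a multi-sorted polymorphism with prescribed values at the ports. For $Y=\emptyset$, it is a satisfying assignment that gives the ports the values $x$.

Fix a certifiable family and an index $w$. For $v\in X$, let $\Phi_v$ be the formula of Fact 2.1. Thus $v\in\mathit{cl}(Z)$ if and only if $\Phi_v$ has a satisfying assignment with $\{u:e_u=1\}=Z$. We define a network $\mathcal N_w$.

Its *address registers* are the ports and a register $\mathit{at}_\sigma$ for each bit string $\sigma$ of length at most $n$. Its *ledger registers* are $\mathit{page}(v,z)$, for $v\in X$ and each variable $z$ of $\Phi_v$, and $\mathit{ord}(u,v)$, for $u,v\in X$. We abbreviate $\mathit{page}(v,e_u)$ as $\mathit{prem}(v,u)$.

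For elements $i,j$ of a linear order, let $\mathrm{cmp}(i,j)$ be $1$ if $i<j$, be $0$ if $i>j$, and be $\square$ if $i=j$. Put
$$R_{\rm ord}=\{(\mathrm{cmp}(i,j),\mathrm{cmp}(j,k),\mathrm{cmp}(i,k)): i,j,k\text{ in some linear order}\},$$
$$R_{\rm pre}=\{(1,1),\ (0,0),\ (0,1),\ (0,\square),\ (\square,1),\ (\square,\square)\}.$$
Applied to $(\mathit{prem}(v,u),\mathit{ord}(u,v))$, the second relation says that premises of $v$ come before $v$, and that an element with a blank page comes before nothing.

The constraints are the following, for all values of the indices.

- **(C1)** $\mathit{at}_\varepsilon=1$, where $\varepsilon$ is the empty string.
- **(C2)** Let $i\in[n]$, $|\sigma|=i-1$ and $b\in\{0,1\}$. If $\mathit{at}_\sigma$ and $\pi_i$ are both bits, then $\mathit{at}_{\sigma b}$ is $1$ when $\mathit{at}_\sigma=1$ and $\pi_i=b$, and is $0$ otherwise.
- **(C3)** Two registers of the same page are both blank or both bits. The three registers of a clause of $\Phi_v$ are all blank, or are bits satisfying the clause.
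- **(C4)** $\mathit{ord}(u,u)=\square$, and $(\mathit{ord}(u,v),\mathit{ord}(v,t),\mathit{ord}(u,t))\in R_{\rm ord}$.
- **(C5)$_{v,u}$** If $\mathit{at}_v$ is a bit, then $(\mathit{prem}(v,u),\mathit{ord}(u,v))\in R_{\rm pre}$. If $\mathit{at}_v=1$, then also $\mathit{prem}(v,u)\ne\square$. These two conditions form a single ternary constraint.

**Proposition 6.2.** *The network $\mathcal N_w$ has a transition from $Y\subseteq X$ to $x\in\Sigma^n$ if and only if $x\in\mathit{cl}(Y)$ or $x\notin X$.*

*Proof.* For $y\in X$, let $\alpha_y$ be the following assignment to the address registers. It gives $\pi_i$ the value $y[i]$. It gives $\mathit{at}_\sigma$ the value $1$ if $\sigma$ is a prefix of $y$, and $0$ otherwise. This is the only assignment with port values $y$ that satisfies (C1) and (C2).

**(i) Targets outside $X$.** Let $i$ be the first blank position of $x$. Give the ports the values $x$. For $|\sigma|<i$, let $\mathit{at}_\sigma$ indicate whether $\sigma$ is a prefix of $x$. Leave all other registers blank. This assignment satisfies every constraint, so the corresponding constant maps form a transition.

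**(ii) A transition to $x\in X$ implies $x\in\mathit{cl}(Y)$.** For $y\in Y$, extend $\alpha_y$ by a blank ledger, and call the result $\gamma_y$. It satisfies every constraint except the constraints (C5)$_{y,u}$. Given a transition $h$, define
$$\gamma(p)=h_p\big((\gamma_y(p))_{y\in Y}\big).$$
Then $\gamma$ satisfies every constraint, except possibly (C5)$_{v,u}$ with $v\in Y$. Its port values are $x$, so it agrees with $\alpha_x$ on the address registers. In the rest of this part, registers are evaluated under $\gamma$.

Write $u\lhd v$ if $\mathit{ord}(u,v)=1$. By (C4), this relation is irreflexive and transitive. Applying (C4) to the triple $u,v,u$ shows that $u\lhd v$ implies $\mathit{ord}(v,u)=0$.

Call $v$ *needed* if $v=x$ or $v\lhd t$ for some $t$. We show by induction along $\lhd$ that every needed $v$ belongs to $\mathit{cl}(Y)$. This is clear for $v\in Y$, so assume $v\notin Y$. Then all the constraints (C5)$_{v,u}$ hold, and $\mathit{at}_v$ is a bit.

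The page of $v$ is not blank. If $v=x$, this follows from $\mathit{at}_v=1$. If $v\lhd t$, then $\mathit{ord}(t,v)=0$, and $\mathit{prem}(v,t)\ne\square$ because $(\square,0)\notin R_{\rm pre}$.

By (C3), the page is a satisfying assignment of $\Phi_v$. Hence $v\in\mathit{cl}(Z)$ for $Z=\{u:\mathit{prem}(v,u)=1\}$. Every $u\in Z$ satisfies $u\lhd v$ by the definition of $R_{\rm pre}$. It is therefore needed, and by induction it lies in $\mathit{cl}(Y)$. Thus $v\in\mathit{cl}(\mathit{cl}(Y))=\mathit{cl}(Y)$.

**(iii) If $x\in\mathit{cl}(Y)$, there is a transition.** If $x\in Y$, take $h_p(a)=a(x)$. Assume from now on that $x\notin Y$.

Define $a\cdot b=a$ if $a\neq\square$, and $\square\cdot b=b$. This operation on $\Sigma$ is associative and has identity $\square$. The relations of (C3) and (C4), and the relation $R_{\rm pre}$, contain the all-blank tuple. They are also closed under coordinatewise products:

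- For (C3), a product equals one of its two factors on the constrained coordinates.
- For $R_{\rm ord}$, use the lexicographic order, in which $\mathrm{cmp}((i,i'),(j,j'))=\mathrm{cmp}(i,j)\cdot\mathrm{cmp}(i',j')$. The condition $\mathit{ord}(u,u)=\square$ is clearly preserved.
- For $R_{\rm pre}$, consider the left factor. The pair $(1,1)$ gives $(1,1)$, and $(\square,\square)$ gives the right factor. A pair $(0,c)$ gives a pair beginning with $0$, and $(\square,1)$ gives a pair ending with $1$. All of these belong to $R_{\rm pre}$.

Define a ledger $\lambda$ as follows. On the page of $x$, write a satisfying assignment of $\Phi_x$ with $\{u:e_u=1\}=Y$. Leave the other pages blank. Give rank $0$ to the elements of $Y$, rank $1$ to $x$, and rank $2$ to all others. Set $\lambda(\mathit{ord}(u,v))=\mathrm{cmp}(\mathrm{rank}\,u,\mathrm{rank}\,v)$. Then $\lambda$ satisfies (C3) and (C4).

Let $Y=\{y_1,\dots,y_s\}$. For a ledger register $p$, put
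$$h_p(a)=a(y_1)\cdots a(y_s)\cdot\lambda(p).$$
For an address register $p$, call $(\alpha_y(p))_{y\in Y}$ its *expected* vector. Put $h_p(a)=\alpha_x(p)$ if $a$ is expected, and $h_p(a)=\square$ otherwise.

The port condition holds, and (C1) is preserved. The closure properties above show that (C3) and (C4) are preserved.

Consider (C2). If the first or second input vector is unexpected, the corresponding output is blank and the constraint holds. If both are expected, the constraint forces the third to be expected as well. The outputs are then values of $\alpha_x$, which satisfy (C2).

Finally, take input vectors that satisfy (C5)$_{v,u}$ in every coordinate. If the vector at $\mathit{at}_v$ is unexpected, its output is blank and the constraint holds. Otherwise this vector consists of bits. All the input pairs at $(\mathit{prem}(v,u),\mathit{ord}(u,v))$ then belong to $R_{\rm pre}$, and so does their product $(b,c)$. The output pair is $(b,c)\cdot(b',c')$, where $(b',c')$ comes from $\lambda$. There are three cases.

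- Suppose $v\in Y$. In coordinate $v$, the input at $\mathit{at}_v$ is $1$, so the input at $\mathit{prem}(v,u)$ is not blank. Hence $b\ne\square$. Either $(b,c)=(1,1)$ or $b=0$. In both cases the output pair lies in $R_{\rm pre}$ and begins with a bit.
- Suppose $v=x$. Then $(b',c')=(1,1)$ if $u\in Y$, and $b'=0$ otherwise. So $(b',c')$ lies in $R_{\rm pre}$ and begins with a bit. The same is then true of the output pair.
- Suppose $v$ has rank $2$. Then $(b',c')$ is $(\square,1)$ or $(\square,\square)$, so the output pair lies in $R_{\rm pre}$. The output at $\mathit{at}_v$ is $0$, so nothing more is required.

Thus $h$ is a transition. ∎

### 6.2. Factoring the Network

A network is *factored* if its set of registers is a product $B_1\times\dots\times B_m$, with $m\ge2$, and its constraints are given by a list of *blocks*. A block $(R;E_1,\dots,E_m)$, where $E_j\subseteq B_j^3$, stands for all constraints $((p_1,p_2,p_3),R)$ such that $(p_1[j],p_2[j],p_3[j])\in E_j$ for every $j$. Two networks are *equivalent* if they have transitions for the same pairs $(Y,x)$.

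**Lemma 6.3.** *The factors, ports and blocks of a factored network equivalent to $\mathcal N_w$ can be computed from $w$ in polynomial time. For an NP-certifiable family, one can take $m=2$.*

*Proof.* For an NP-certifiable family, $\mathcal N_w$ can be written out in polynomial time. Let $B_1$ be its set of registers, let $B_2$ be a singleton, and use one block per constraint.

In general, Fact 2.1 lets us name the registers and index the constraints by strings of a polynomial length $\ell$, so that a constraint is computable from its index in polynomial time. Unused indices denote (C1). Unconstrained registers do not affect equivalence, so we regard all strings of length $\ell$ as registers.

For each of the constantly many nonempty relations $R\subseteq\Sigma^3$, reserve three unused registers and constrain them by $R$. This preserves equivalence, since constant maps can be used on them. For $i\in[3]$, let $F_{R,i}(j)$ be the $i$-th register of the constraint with index $j$ if that constraint has relation $R$. Otherwise, let it be the $i$-th register reserved for $R$. The triples constrained by $R$ are now exactly
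$$(F_{R,1}(j),F_{R,2}(j),F_{R,3}(j)),\qquad j\in\{0,1\}^\ell.\tag{2}$$

Construct a circuit for each $F_{R,i}$ and turn it into a sequence of $d$ instructions acting on $L$ bits. Each instruction overwrites one bit by a function of at most two bits. The sequence evaluates the gates on work bits, copies the result to the first $\ell$ positions, and erases the rest. It therefore maps every $z\in\{0,1\}^L$ to $F_{R,i}(z[1]\cdots z[\ell])\,0^{L-\ell}$. After padding, the same polynomial values $d$ and $L$ serve all $R$ and $i$. Write $f_{R,i,t}$ for the $t$-th instruction.

Let $B_1$ consist of a tag $\mathsf{main}$ and the tags $(R,i,t)$ with $0\le t<d$. We read $(R,i,d)$ as $\mathsf{main}$. The new set of registers is $B_1\times\{0,1\}^L$. Each old register $p$, and in particular each port, is identified with $(\mathsf{main},p\,0^{L-\ell})$. For all $R$, $i$, $t\in[d]$ and $z$, impose:

- **(W1)** equality between $((R,i,t-1),z)$ and $((R,i,t),f_{R,i,t}(z))$;
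- **(W2)** the relation $R$ on $\big(((R,1,0),z),((R,2,0),z),((R,3,0),z)\big)$.

For fixed $R$, the constraints (W2) form one block. For fixed $R,i,t$, the constraints (W1) form at most eight blocks: fix the at most three bits involved in the instruction, and require equality in all other bit positions. So there are polynomially many blocks.

An equality constraint between $p$ and $q$ is preserved exactly when $h_p=h_q$. From each register, (W1) leads forward to a unique main register. The families of maps that preserve (W1) are therefore obtained by choosing arbitrary maps on the main registers and copying them backward. By (2), such a family preserves (W2) exactly when its maps on the old registers preserve the old constraints. ∎

### 6.3. From Networks to Units

**Theorem 6.4.** *Let $(\mathit{cl}_w)$ be NEXP-certifiable. From $w$, one can compute in polynomial time a plain selective knowledge base with predicates of arity at most three, and a generic unit $\mathbf U$, such that*
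$$\mathit{ess}\big(\mathbf U\cup\{\hat y:y\in Y\}\big)=J\cup\{\hat x:x\in\mathit{cl}_w(Y)\}\qquad\text{for all }Y\subseteq X_w.$$
*Here $x\mapsto\hat x$ is an injective encoding of $X_w$ by tuples, and $J\supseteq\mathbf U$ is a set that contains no code and does not depend on $Y$. Given $w$, codes can be computed, recognized and decoded in polynomial time. Moreover:*

1. *if the family is small, $\mathbf U$ can have any prescribed fixed arity $k\ge1$;*
2. *if the family is NP-certifiable, one can in addition take $|\mathbf U|=2$.*

*Proof.* Take the network of Lemma 6.3, with blocks $(R_\beta;E_{\beta,1},\dots,E_{\beta,m})$. Rename elements so that $\Sigma,B_1,\dots,B_m$ are pairwise disjoint. The dataset is the union of pieces $A_0,\dots,A_m$, which interpret the predicates as follows.

| Piece | Domain | $\mathsf{block}_\beta$ | $\mathsf{pin}_i$, for $i\in[n]$ | $\mathsf{link}$ |
|---|---|---|---|---|
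| $A_0$ | $\Sigma$ | $R_\beta$ | $\Sigma$ | $\Sigma^2$ |
| $A_j$, for $j\in[m]$ | $B_j$ | $E_{\beta,j}$ | $\{\pi_i[j]\}$ | $B_j^2$ |

Let $\tau_j=\langle\pi_1[j],\dots,\pi_n[j]\rangle$ and $\mathbf U=\{\tau_1,\dots,\tau_m\}$. The columns of $\mathbf U$ are the ports, and its views are $A_1,\dots,A_m$. So $\mathbf U$ is generic. Let $\hat x$ be $x$ itself, read as a tuple over $A_0$.

Because of $\mathsf{link}$, the product of the views of $\mathbf U\cup Y$ is connected, so all of it belongs to $\Pi(\mathbf U\cup Y)$. Its elements are the pairs $(p,a)$ of a register $p$ and a vector $a\in\Sigma^Y$. Its $i$-th column is $(\pi_i,(y[i])_{y\in Y})$.

A homomorphism from this product to the dataset lands in a single piece. If the piece is $A_j$ with $j\ge1$, the predicates $\mathsf{pin}_i$ force the columns onto $\tau_j$. A map $(p,a)\mapsto h_p(a)$ into $A_0$ is a homomorphism sending the columns to $x$ exactly when $h$ is a transition from $Y$ to $x$. Lemma 3.1 and Proposition 6.2 now give
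$$\mathit{ess}(\mathbf U\cup Y)=\mathbf U\cup(\Sigma^n\setminus X)\cup\mathit{cl}(Y).\tag{3}$$
This proves the main statement, with $J=\mathbf U\cup(\Sigma^n\setminus X)$.

Suppose now that the family is small. For each of the polynomially many $\tau\in\mathbf U\cup X$, let $D_\tau$ be a fresh copy of the piece containing $\tau$. Add to it new constants $\rho_\tau^1,\dots,\rho_\tau^k$, called roots. Add the atoms $\mathsf{root}_l(\rho_\tau^l)$ for $l\in[k]$, and the atoms $\mathsf{pos}_i(\rho^1_\tau,\tau[i])$ for $i\in[n]$, where $\tau[i]$ is taken in the copy. Extend $\mathsf{link}$ to all pairs of constants of $D_\tau$.

The new dataset is the disjoint union of the $D_\tau$. Put $\hat\tau=\langle\rho^1_\tau,\dots,\rho^k_\tau\rangle$. The new unit $\hat{\mathbf U}=\{\hat\tau:\tau\in\mathbf U\}$ is generic.

The new product is connected, so a homomorphism from it lands in one $D_\tau$. The root predicates force its columns onto $\hat\tau$. The new product contains a copy of the old one. Apart from $\mathsf{link}$ and $\top$, its only further atoms are the root atoms on its columns and the atoms $\mathsf{pos}_i$ from its first column to the old columns.

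A homomorphism of the old product that sends the old columns to $\tau$ therefore extends to a homomorphism into $D_\tau$. Conversely, any homomorphism into $D_\tau$ sends the old columns to the copy of $\tau$. An old element that it sends to a root occurs in no $\mathsf{block}$ or $\mathsf{pin}$ atom, so it can be redirected to any constant of the piece. This yields a homomorphism of the old product.

By (3), the required identity holds with $J=\hat{\mathbf U}$. The unit still has $m$ tuples, so the last claim follows from Lemma 6.3. ∎

## 7. Classifying Expansion Graphs and Their Arcs

### 7.1. Realizable Taxonomies

**Theorem 7.1.**

1. *A taxonomy family has a realization under the broad assumption if and only if it is in NEXP.*
2. *Fix $k\ge1$. A small taxonomy family has a realization by $k$-ary units under the broad, medium or handy assumption if and only if it is in NEXP, NP or P, respectively. In the last two cases, units of two tuples suffice.*

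*Proof.* Necessity follows from the upper bounds of Section 3.2, applied to $f_w(x)\preceq f_w(y)$.

For sufficiency, we first prescribe a generic unit, codes $\hat x$, and summaries for these tuples, so that $\hat x\preceq\hat y$ holds exactly when $x\le y$. In the broad and medium cases, apply Theorem 6.4 to the operators (1).

In the handy case, let $\hat x$ consist of $k$ fresh constants. Besides $\top$-atoms, its summary contains $\mathsf{up}_z(\hat x[1])$ for every $z\ge x$. The unit consists of the code of $0^n$ and a disjoint copy of it. By Lemma 3.1, $\hat x\preceq\hat y$ holds exactly when every $z\ge y$ satisfies $z\ge x$, that is, when $x\le y$.

It remains to deal with the other tuples. Let $K_w$ have an empty ontology, and let its dataset contain all atoms over the constants and predicates used so far. There are polynomially many such atoms. Also record $w$ in $K_w$, by unary atoms with fresh predicates on one existing constant.

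The selector reads $w$ and returns the prescribed summary for each code and each tuple of $\mathbf U$. For any other tuple $\tau$, it returns all atoms over the constants of $\tau$ and the original predicates. It runs in polynomial time. In the handy case, the summary of a $k$-ary tuple has at most $k$ constants.

The order among codes is unchanged. Let $\tau\in\mathbf T$ be neither a code nor a member of $\mathbf U$. Every map from $\Pi(\mathbf U)$ to its summary is a homomorphism, and the columns are distinct. So $\tau\in\mathit{ess}(\mathbf U)$ by Lemma 3.1. The code of $0^n$ also belongs to $\mathit{ess}(\mathbf U)$.

We obtain a realization by putting $f_w(x)=\hat x$, $g_w(\hat x)=x$, and $g_w(\tau)=0^n$ for every tuple that is not a code. ∎

The example of Section 1.2 is a small family in NP. It is therefore realized by unary units of two tuples.

### 7.2. Arcs and Global Questions (ARC problem)

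A *global question* is given by an NP property of a directed graph, two of its nodes and a string. On input $(\mathcal S,\mathbf U,\tau,\tau',s)$, it asks whether the property holds for the explicitly written expansion graph, the nodes of $\tau$ and $\tau'$, and $s$. ARC is a global question. So is any comparison of the height, the width, the number of nodes or the distance between the two nodes with a number $s$.

**Proposition 7.2.** *In the broad case, every global question is in $\mathsf P^{\mathsf{NEXP}}$. For units of fixed arity, it is in $\mathsf P^{\mathsf{NEXP}[\log]}$ in the broad case and in $\mathsf P^{\mathsf{NP}[\log]}$ in the medium case.*

*Proof.* Let $c$ be the number of pairs in $\preceq$. The statement $c\ge c'$ is certified by $c'$ distinct pairs, each with an accepting computation. Binary search finds $c$ with $O(\log|\mathbf T|)$ such queries.

One last query asks whether there are $c$ certified pairs that form a preorder whose Hasse diagram has the property. For the correct value of $c$, the only candidate is $\preceq$ itself.

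All queries are in NEXP, and $\log|\mathbf T|$ is polynomial. For fixed arity, $|\mathbf T|$ is polynomial, and in the medium case the queries are then in NP. ∎

**Theorem 7.3.** *ARC is $\mathsf P^{\mathsf{NEXP}}$-complete in the broad case and $\Pi_2^p$-complete in the medium case. For units of any fixed arity $k\ge1$, it is $\mathsf P^{\mathsf{NEXP}[\log]}$-complete in the broad case, $\mathsf P^{\mathsf{NP}[\log]}$-complete in the medium case, and in P in the handy case. The lower bounds hold for plain selective knowledge bases and, in the medium case, for units of two tuples.*

*Proof.* **(i) Upper bounds.** Three of them follow from Proposition 7.2. In the medium case with unbounded arity, choose $\tau''$ universally and make the comparisons with an NP oracle. In the handy case with fixed arity, compute the whole preorder.

**(ii) Lower bounds for the three oracle classes.** Let a clocked polynomial-time machine make exactly $r$ queries on input $w$ to an oracle $O\in\mathcal C$, where $\mathcal C$ is NEXP or NP. For $j\in\{0,1\}^r$, consider the run that receives the answers $j$, and define two statements:

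- $\mathit{Rej}(j)$: the run rejects, and all queries answered positively belong to $O$;
- $\mathit{Err}(j)$: some query answered negatively belongs to $O$.

Both are decidable in $\mathcal C$. The machine rejects $w$ if and only if some $j$ satisfies $\mathit{Rej}(j)$ but not $\mathit{Err}(j)$.

In $X=\{0,1\}^{r+2}$, put $b=0^{r+2}$, $t=010^r$ and $z_j=10j$. Call a string *low* unless it is $t$ or is some $z_j$ for which $\mathit{Err}(j)$ fails. Define $x\le y$ to hold in the following cases:

- $x$ is low;
- $x=y$;
- $x=z_j$, $y=t$ and $\mathit{Rej}(j)$ holds.

This relation is transitive, because $t$ lies below itself only. It has least element $b$ and is in $\mathcal C$. We have $b<t$, and the elements strictly between them are the $z_j$ that satisfy $\mathit{Rej}(j)$ but not $\mathit{Err}(j)$. Thus $t$ covers $b$ exactly when the machine accepts.

Apply Theorem 6.4 to the operators (1). Every tuple below $\hat t$ is a code or belongs to $J$. The tuples of $J$ are equivalent to $\hat b$, since they and $\hat b$ lie in $\mathit{ess}(\mathbf U)$. Hence ARC accepts $(\hat b,\hat t)$ exactly when the machine accepts $w$.

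If $r=O(\log|w|)$, the family is small, so the unit can be made $k$-ary. If moreover $\mathcal C=\mathsf{NP}$, two tuples suffice.

**(iii) The medium case with unbounded arity.** It is $\Pi_2^p$-hard to decide sentences $\forall u\in\{0,1\}^r\,\exists v\,\psi(u,v)$ with $\psi$ in 3-CNF [Sto76]. The usual reduction to 3-colorability [GJS76] turns $\psi$ into a loop-free graph on a vertex set $V$. This graph contains a triangle whose colors stand for true, false and neutral. One additional edge forces the vertex of the variable $u[i]$ to take a given truth value $c$. Call the resulting graph $G_{i,c}$. Then $G_u=\bigcup_iG_{i,u[i]}$ is 3-colorable exactly when $\psi(u,\cdot)$ is satisfiable.

Given a vertex set $W$ and sets $\mathcal G_1,\dots,\mathcal G_r$ of graphs on $W$, define a piece as follows. Its constants are the vertices, a *name* $(i,G)$ for each $G\in\mathcal G_i$, and a constant $*$. Its atoms are:

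- $\mathsf{edge}((i,G),a,b)$ for adjacent vertices $a,b$ of $G$, and $\mathsf{edge}(*,a,b)$ for all $a,b\in W$;
- $\mathsf{slot}_i((i,G))$ and $\mathsf{slot}_i(*)$;
- $\mathsf{link}$ on all pairs of its constants.

The dataset has five disjoint pieces. The first uses $W=V$ and $\mathcal G_i=\{G_{i,0},G_{i,1}\}$. The next two use $\mathcal G_i=\{K_3\}$ and $\mathcal G_i=\{K_q\}$, where these are complete graphs and $q=|V|+1$. Each of the last two has $r$ constants and contains all atoms over them. The two tuples listing these constants form a generic unit $\mathbf U$.

Call a tuple *proper* if it lies in one of the first three pieces and, for each $i$, its $i$-th entry is a name $(i,G_i)$. The proper tuples are the tuples $\mu_u$ naming the graphs $G_{i,u[i]}$, and the tuples $\kappa_3$ and $\kappa_q$ naming the complete graphs.

Let $\tau,\tau'$ be proper, with graphs $G_i$ and $G_i'$. We claim that $\tau\preceq\tau'$ if and only if one vertex map is a homomorphism from $G'_i$ to $G_i$ for all $i$.

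Given such a map, extend it to the piece of $\tau'$ by sending $\tau'[i]$ to $\tau[i]$, and $*$ and all other names to $*$. Compose it with the projection from the product and apply Lemma 3.1. Conversely, consider the formula with free variables $x_1,\dots,x_r$ and atoms $\mathsf{edge}(x_i,y_a,y_b)$ for all adjacent $a,b$ in $G'_i$. It explains $\mathbf U\cup\{\tau'\}$, and a match at $\tau$ gives the vertex map. This proves the claim.

It follows that $\kappa_q\prec\mu_u\preceq\kappa_3$ for every $u$, and that $\mu_u\sim\kappa_3$ exactly when $G_u$ is 3-colorable.

Finally, let $\kappa_q\preceq\tau\preceq\kappa_3$. The second inequality makes $\tau$ an instance of $\bigwedge_i\big(\mathsf{link}(x_1,x_i)\wedge\mathsf{slot}_i(x_i)\big)$. If $\tau$ were not proper, it would therefore have an entry $*$ or lie in one of the last two pieces. For some $i$, the formula $\mathsf{edge}(x_i,y,y)\wedge\bigwedge_l\top(x_l)$ would then explain $\mathbf U\cup\{\tau\}$. Since $\kappa_q$ is not an instance of this formula, the first inequality would fail.

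So only proper tuples lie between $\kappa_q$ and $\kappa_3$. Hence ARC accepts $(\kappa_q,\kappa_3)$ exactly when the sentence is true. ∎

Proposition 7.2 and Theorem 7.3 together give the following.

**Corollary 7.4.** *In the broad case, every global question reduces in polynomial time to a single instance of ARC. For units of fixed arity, the same holds within the broad case and within the medium case.*

In the medium case, SIM, PREC and INC all belong to $\mathsf P^{\mathsf{NP}}$. For unbounded arity, no polynomial-time algorithm that calls these tasks on medium instances can therefore decide ARC, unless $\Pi_2^p=\mathsf P^{\mathsf{NP}}$.

### 7.3. Precedence for Unary Units (PREC problem)

**Corollary 7.5.** *For unary units, PREC is DEXP-complete in the broad case and DP-complete in the medium case. Hardness holds for plain selective knowledge bases and, in the medium case, for units of two tuples.*

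*Proof.* Membership is [ACMR25, Proposition 7.1]. Let $L_1,L_2$ both belong to NEXP, or both to NP. On $\{0,1\}^2$, let $00$ and $01$ be the least elements. Put $10\le_w11$ exactly when $w\in L_1$, and $11\le_w10$ exactly when $w\in L_2$. With the reflexive pairs, this is a small taxonomy family in the same class. Apply Theorem 6.4 to the operators (1), with $k=1$. Then $\widehat{10}\prec\widehat{11}$ if and only if $w\in L_1\setminus L_2$. ∎

## 8. Conclusions and Future Work

Under the broad assumption, expansion graphs can represent every succinct taxonomy whose order is decidable in NEXP. In that setting, testing one arc is as hard, in the worst case, as answering any NP question about the shape of the whole graph.

We have not characterized the taxonomies realizable under the medium assumption when the arity is unbounded. They are all in NP, but our ledger has one page per element, and an exponentially large ledger does not fit in the product of boundedly many summaries. Realizing every NP family there would be a completeness result under kernel reductions, close to the questions left open in [FG11, BCFFM11, FH16].
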